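# ON THE SHAPE AND CONVERGENCE OF OPTIMUM STRATIFICATIONS UNDER NEYMAN ALLOCATION

Claude

*Autonomous unpublished manuscript*

## Summary

We study optimum stratification under Neyman allocation with no restriction on the form of the strata. Let $F$ be a bivariate distribution with density $f$ and finite second moment. As the number $l$ of strata increases, the least mean squared error of a stratified mean based on $m$ observations is asymptotic to
$$\frac{5}{18\sqrt3\,ml}\Big(\int f^{2/3}\Big)^3 .$$
All but a vanishing fraction of the optimum strata approach regular hexagons carrying equal integrals of $f^{2/3}$. With probability one, the same holds for the empiric distribution of $n$ observations, provided $l/n\to0$. If this condition fails, the empiric minimum is not asymptotic to the true one.

In the univariate case, the optimum strata for a monotone density with finite variance are shown to be intervals for every $l$. Unimodality is not sufficient for this.

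## 1. Introduction

Let $P$ be a distribution on the line or the plane with finite second moment, whose mean is to be estimated. As in Taga [1], a stratification is a vector $\phi=(\phi_1,\dots,\phi_l)$ of non-negative measurable functions with sum 1. Put
$$w_i=\int\phi_i\,dP,\qquad \mu_i=\frac1{w_i}\int x\phi_i\,dP,\qquad \sigma_i^2=\frac1{w_i}\int|x-\mu_i|^2\phi_i\,dP,$$
where empty strata contribute nothing to any sum.

With $m_i$ observations from the $i$th stratum, the mean squared error is $\sum w_i^2\sigma_i^2/m_i$. For a given total $m$, and with rounding ignored, this is minimized by Neyman allocation $m_i\propto w_i\sigma_i$. The minimum is $G(\phi,P)^2/m$, where

$$G(\phi,P)=\sum_{i=1}^l w_i\sigma_i,\qquad (w_i\sigma_i)^2=\frac12\iint|x-x'|^2\phi_i(x)\phi_i(x')\,dP\,dP. \tag{1.1}$$

We write $G_l(P)=\inf_\phi G(\phi,P)$, and denote by $F_n$ the empiric distribution of $n$ independent observations from $F$.

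For univariate $F$ and fixed $l$, Taga [1] studied whether a stratification optimum for $F_n$ becomes optimum for $F$, and asked for a multivariate theory. His convergence concerns the value of the criterion. Here we also ask what the strata themselves become.

For proportionate allocation, where the criterion is $\sum w_i\sigma_i^2$, much is known. Pollard [4] proved consistency in every dimension, and Zador's theorem describes the minimum for large $l$ (see [9]). In the plane, L. Fejes Tóth [5] proved that hexagons are asymptotically best, and Gruber [8] proved the corresponding stability theorem. Bourne and Cristoferi [10] extended the hexagon theorem to a class of penalties on the weights $w_i$. In these planar problems the optimum cells are convex polygons.

Under Neyman allocation the boundaries are quadrics (Isii and Taga [2]), and strata need be neither convex nor connected. Since $G^2\le\sum w_i\sigma_i^2$, Fejes Tóth's lower bound does not apply to $G$. Comparing each stratum with a disc gives the constant $1/(2\pi)$, which is slightly too small and says nothing about shape.

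The shape is in question even on the line. The cumulative $\sqrt f$ rule of Dalenius and Hodges [3] and the uniform convergence argument of [1] both concern intervals, and Taguri [11] compared intervals with general strata numerically. Intervals can be arbitrarily inefficient. Take $l=2$, and mix the uniform distributions on $[-\varepsilon,\varepsilon]$ and $[-1,1]$ with weights $1-\varepsilon$ and $\varepsilon$. The density is symmetric and unimodal. Separating $[-\varepsilon,\varepsilon]$ from its complement gives $G\le2\varepsilon$. In a partition into two intervals, one stratum contains $[0,1]$ or $[-1,0]$, so by (1.1) $G$ is at least of order $\sqrt\varepsilon$.

Theorem 1 strengthens Fejes Tóth's inequality for second moments from the quadratic mean of the $\sigma_i$ to their geometric mean. Theorems 2–4 give the bivariate results stated in the Summary, for every density with finite second moment. Theorem 5 justifies the use of intervals for monotone univariate densities with finite variance. To our knowledge these results are new.

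We use the following representation throughout. For $s>0$ put
$$c(x;y,s)=\frac{|x-y|^2}{2s}+\frac s2 .$$
Let $c(x;y,0)$ be $0$ at $x=y$ and $\infty$ elsewhere. In all cases $c(x;y,s)\ge|x-y|$. The integral $\int c(x;y,s)\phi_i\,dP$ has minimum $w_i\sigma_i$, attained at $(y,s)=(\mu_i,\sigma_i)$.

A *system* $S$ is a finite family of pairs $(y_i,s_i)$. We call the $y_i$ its centres, and write $c_i=c(\cdot\,;y_i,s_i)$ and $C_S=\min_ic_i$. The partition that assigns each point to a minimizing index has $G\le\int C_S\,dP$. Conversely, if $S$ consists of the pairs $(\mu_i,\sigma_i)$ of $\phi$, then

$$G(\phi,P)=\int C_S\,dP+\sum_i\int(c_i-C_S)\phi_i\,dP. \tag{1.2}$$

Consequently

$$G_l(P)=\inf_{\#S\le l}\int C_S\,dP. \tag{1.3}$$

The main device in the plane is to avoid the curved strata altogether. Each sublevel set of $C_S$ is a union of unequal discs, and its area can be estimated by a dissection into convex polygons that changes with the level. For equal discs, the passage between covered areas and moments is classical [5]. Area bounds for nearly congruent discs go back to G. Fejes Tóth [6]. Our use of the number of sides as a real variable follows the method of [5] and [7].

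## 2. Preparatory lemmas

Area is denoted by $|\cdot|$. Let $H$ be a regular hexagon centred at the origin on which the mean of $|x|^2$ is 1. Its squared inradius is $9/5$, its squared circumradius is $12/5$, and its area is
$$a=18\sqrt3/5=6.235\ldots$$

**LEMMA 1.** *Let $D$ be a convex polygon with at most six sides, and let $B_1,\dots,B_k$ be discs with radii $r_i\ge0$. For $0\le\kappa\le1$ put $g(\kappa)=\pi-6\arctan(\kappa/\sqrt3)$. Then for every $r\ge0$,*

$$\Big|D\cap\bigcup_iB_i\Big|\le\kappa|D|+g(\kappa)\sum_ir_i^2+\frac12\sum_i(r_i-r)^2. \tag{2.1}$$

**PROOF.** We use two results of Fejes Tóth ([5]; see also [7]).

(a) If $D$ is dissected into convex polygons, their mean number of sides is at most six.

(b) Among convex $\nu$-gons of given area, a regular one concentric with a given disc has the largest intersection with that disc.

Since $g\ge0$, each disc contributes non-negatively to the right side of (2.1). We may therefore suppose that the centres $y_i$ are distinct. Let $D_i$ be the convex subset of $D$ on which $|x-y_i|^2-r_i^2$ is least. Retain only the indices with $|D_i|>0$, and let $\nu_i$ be the number of sides of $D_i$. A point of $D_i$ that lies in some disc lies in $B_i$. Hence the left side of (2.1) equals $\sum|D_i\cap B_i|$.

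Let $R$ be a regular $\nu$-gon concentric with a unit disc $B$. As $R$ expands, $|R\cap B|-\kappa|R|$ increases as long as the fraction of the perimeter of $R$ inside $B$ exceeds $\kappa$. This fraction is non-increasing, and equals $\tan\theta/\tan(\pi/\nu)$ when the inradius is $\cos\theta$ with $0\le\theta\le\pi/\nu$. The maximum therefore occurs at $\tan\theta=\kappa\tan(\pi/\nu)$, and it equals
$$\pi-\nu(\theta-\sin\theta\cos\theta)-\kappa\nu\cos^2\theta\tan(\pi/\nu)=\pi-\nu\theta .$$
Put $T(x)=\arctan(\kappa\tan x)$ and $A(\nu)=\nu T(\pi/\nu)$, so that $g(\kappa)=\pi-A(6)$. By (b),

$$\sum|D_i\cap B_i|\le\kappa|D|+g(\kappa)\sum r_i^2+\sum r_i^2\{A(6)-A(\nu_i)\}. \tag{2.2}$$

We have
$$T''(x)=\frac{\kappa(1-\kappa^2)\sin2x}{\{1-(1-\kappa^2)\sin^2x\}^2},\qquad -A'(\nu)=\int_0^{\pi/\nu}xT''(x)\,dx .$$
The function $T''$ is non-negative on $[0,\pi/3]$ and non-decreasing on $[0,\pi/4]$. Thus $-A'(\nu)$ is non-increasing for $\nu\ge3$, and $-\nu^2A'(\nu)$ is non-increasing for $\nu\ge4$. The number $b=-A'(6)$ satisfies
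$$0\le b\le\frac2{3\sqrt3}\cdot\frac{16}9\cdot\frac23\Big(\frac\pi6\Big)^3<\frac1{14}.$$

For $\nu\ge4$, integration gives $A(6)-A(\nu)\le b(6-36/\nu)$. Hence
$$r_i^2\{A(6)-A(\nu)\}-br^2(\nu-6)\le b\Big(6r_i^2+6r^2-\frac{36r_i^2}\nu-\nu r^2\Big)\le6b(r_i-r)^2 .$$
Also $A(3)-A(4)\ge-A'(4)\ge9b/4$, so $A(6)-A(3)\le-21b/4$. For $\nu=3$ the same left side is therefore at most
$$b\big(3r^2-\tfrac{21}4r_i^2\big)=7b(r_i-r)^2-b\big(\tfrac72r_i-2r\big)^2 .$$
By (a), $\sum(\nu_i-6)\le0$. So the last sum in (2.2) is at most $7b\sum(r_i-r)^2$, which proves (2.1). ∎

**LEMMA 2.** *Let $D$ be as in Lemma 1. For points $y_1,\dots,y_k$ and numbers $s_i>0$, put*
$$L_i(x)=|x-y_i|^2/s_i+\log s_i,\qquad L=\min_iL_i,\qquad N_t(x)=\#\{i:L_i(x)\le t\},$$
$$\omega(x)=\int_{-\infty}^{9/5}(N_t(x)-1)_+\,dt+\int_{12/5}^31\{N_t(x)=0\}\,dt .$$
*Then*

$$\int_D\min(L,3)\,dx\ge2|D|-ak+\frac13\sum_i\min(1,\log^2s_i)+\int_D\omega\,dx. \tag{2.3}$$

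**PROOF.** Let $U(t)=D\cap\{L\le t\}$. The left side of (2.3) is $3|D|-\int_{-\infty}^3|U(t)|\,dt$. With $u_i=\log s_i$, the set $\{L_i\le t\}$ is a disc, possibly empty, of squared radius $r_i(t)^2=e^{u_i}(t-u_i)_+$.

Put $\kappa(t)=\sqrt{(5t-9)/3}$ on $[9/5,12/5]$. Let $\kappa=0$ below this interval and $\kappa=1$ above it. Then $\int_{-\infty}^3\kappa\,dt=1$. Put $\gamma(t)=g(\kappa(t))$. For $t>0$, the part of the circle $|x|^2=t$ inside $H$ has angular measure $2\gamma(t)$. Hence

$$\int_0^\infty\gamma(t)\,dt=\int_0^\infty t\gamma(t)\,dt=a. \tag{2.4}$$

We estimate $|U(t)|$ in three ranges.

- For $t<9/5$, use $|U(t)|\le\pi\sum r_i(t)^2-\int_D(N_t-1)_+\,dx$.
- For $9/5\le t\le12/5$, use Lemma 1 with $\kappa=\kappa(t)$ and $r=\sqrt t$.
- For $t>12/5$, use $|U(t)|=|D|-|D\cap\{N_t=0\}|$.

Integration over $t$ gives
$$\int_D\min(L,3)\,dx\ge2|D|-\sum_i\{\Phi(u_i)+\Psi(u_i)\}+\int_D\omega\,dx,$$
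where, with $\rho=e^u(1-u/t)_+$,
$$\Phi(u)=e^u\int(t-u)_+\gamma(t)\,dt,\qquad \Psi(u)=\frac12\int_{9/5}^{12/5}t(\sqrt\rho-1)^2\,dt .$$
It remains to prove

$$a-\Phi(u)-\Psi(u)\ge\tfrac13\min(1,u^2). \tag{2.5}$$

We have $\Psi(u)\le0.63\max(\sqrt\rho-1)^2$, the maximum being over $t\in[9/5,12/5]$. For $u\le9/5$, (2.4) gives
$$\Phi(u)=e^u\{a(1-u)+\pi u^2/2\},\qquad \Phi'(u)=-ue^u(a-\pi-\pi u/2).$$
Note that $\Phi(0)=a$ and $a-\pi>3$.

*Case $u\le0$.* Here $e^u\le\rho\le1$, so $\Psi\le0.63(1-e^u)^2$. Also
$$a-\Phi(u)\ge3\int_u^0(1-e^v)e^v\,dv=\tfrac32(1-e^u)^2 .$$
Now (2.5) follows from $1-e^u\ge(1-e^{-1})\min(1,|u|)$ and $0.87(1-e^{-1})^2>1/3$.

*Case $0\le u\le1$.* Both $\rho$ and $e^u(1-\pi u/6)$ are log-concave in $u$ and are at least 1 at $u=0$ and $u=1$. So they are at least 1 throughout. It follows that $0\le\sqrt\rho-1\le e^{u/2}-1\le u$ and $-\Phi'(u)\ge3u$. Thus $\Psi\le0.63u^2$ and $a-\Phi\ge\frac32u^2$.

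*Case $u\ge1$.* Here $\rho\le e^{t-1}/t<4$, so $\Psi\le0.63$. On $[1,9/5]$ the function $\Phi$ decreases, so $\Phi\le a-3/2$ there. For $u\ge9/5$,
$$\Phi(u)\le\frac\pi2e^u(12/5-u)_+^2\le0.18\pi e^{9/5}<a-\frac32 .$$
This proves (2.5). ∎

For a system $S$, a square $Q$ and $\tau>0$, let $k$ be the number of pairs whose centres lie within distance $2\tau$ of $Q$. Define the *defect* $d=d(S,Q,\tau)$ by

$$\int_Q\min(C_S,2\tau)\,dx=\Big(\frac32+d\Big)\tau|Q|-\frac12a\tau^3k. \tag{2.6}$$

The defect is unchanged by a common dilation of $S$, $Q$ and $\tau$.

**COROLLARY.** *The defect is non-negative. More precisely, when $\tau=1$,*

$$\sum_{i=1}^k\min(1,\log^2s_i)+\int_Q\omega\,dx\le6d|Q|. \tag{2.7}$$

*Here a pair with $s_i=0$ contributes 1 to the sum, and $\omega$ is formed from those of the $k$ pairs that have $s_i>0$.*

**PROOF.** The pairs not counted in $k$ have $c_i\ge2$ on $Q$. Those with $s_i=0$ affect only a null set. The rest satisfy $2c_i-1\ge L_i$. Thus $2\min(C_S,2)-1\ge\min(L,3)$ almost everywhere on $Q$, and Lemma 2 applies. ∎

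**LEMMA 3.** *For each $\eta\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $Q$ has side at least $\tau/\delta$ and $d(S,Q,\tau)\le\delta$. Then there are at least $(1-\eta)|Q|/(a\tau^2)$ indices $i$, each with a hexagon $H_i\subset Q$ centred at $y_i$ and congruent to $(1-\eta)\tau H$, such that*

$$s_i\ge(1-\eta)\tau,\qquad c_j\ge c_i+\delta\tau\ \text{ on }H_i\ \text{ for all }j\ne i. \tag{2.8}$$

*In particular, these hexagons are disjoint.*

**PROOF.** Take any sequence of instances with $\tau=1$ and $\delta\to0$. It suffices to show that the conclusion holds eventually.

Let $\Delta$ be the measure consisting of the masses $\min(1,\log^2s_i)$ at the $k$ centres and the density $\omega$ on $Q$. By (2.7) its total mass is at most $6\delta|Q|$. Call a point *good* if the disc of radius 12 about it lies in $Q$ and has $\Delta$-measure at most $\sqrt\delta$. By Fubini's theorem, the good points occupy area $(1-o(1))|Q|$.

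Choose any good point in each instance and translate it to the origin. Put $r_0=\sqrt{9/5}$ and $R_0=\sqrt{12/5}$, so that $2r_0=\sqrt3R_0$. The centres with $|y_i|\le10$ satisfy $s_i\to1$ uniformly. Their mutual distances are at least $2r_0-o(1)$, since otherwise the first term of $\omega$ would contribute a mass bounded away from zero. Along a subsequence they therefore converge to a finite set $Y$ with mutual distances at least $2r_0$.

For $t\le3$, every disc $\{L_i\le t\}$ has radius at most $e<3$. So the discs about the other centres do not reach $\{|x|\le7\}$. The second term of $\omega$ now shows that every point with $|x|\le6$ is within $R_0$ of $Y$.

Let $y\in Y$ with $|y|\le R_0$. Its Voronoi cell relative to $Y$ is convex, and hence lies within $R_0$ of $y$. Each vertex of the cell is at a common distance, at most $R_0$, from at least three points of $Y$. Two of these subtend an angle of at most $120^\circ$ at the vertex, so their distance is at most $\sqrt3R_0=2r_0$. Equality must hold. Thus there are exactly three such points, and they form an equilateral triangle of side $2r_0$. Every vertex of the cell is therefore at distance $R_0$ from $y$, and every side is at distance $r_0$. The cell is a copy of $H$.

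Shrink this cell about $y$ by the factor $1-\eta$, and let $y_i\to y$. On the smaller hexagon, $c_j-c_i$ is eventually bounded below by a positive constant for all $j\ne i$. For $|y_j|\le10$, this follows from convergence to $\frac12(|x-y'|^2-|x-y|^2)$ with $y'\in Y\setminus\{y\}$. For the other centres, $c_j\ge6$ while $c_i<2$. The same holds after the hexagon is recentred at $y_i$.

Now let $I$ be the set of indices whose centres are nearest to some good point. The good points above were arbitrary. Hence eventually every $i\in I$ has a hexagon satisfying (2.8), and the Voronoi cells of these centres have area $a+o(1)$ uniformly. These cells cover the good points, so $\#I\ge(1-o(1))|Q|/a$. ∎

The next lemma controls the tails. It plays the part of Pierce's lemma in quantization theory (see [9]).

**LEMMA 4.** *For each $k\ge4$ there is a system $\Sigma_k$ of at most $k$ pairs such that $C_{\Sigma_k}(x)\le24k^{-1/2}(1+|x|^2)$ on the whole plane.*

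**PROOF.** Choose $J$ with $4^{J+1}\le k<4^{J+2}$. For $0\le j\le J$, divide $[-2^j,2^j]^2$ into $4^{J-j}$ squares of half-side $s=4^j2^{-J}$. For each square take the pair consisting of its centre and $s$. On that square, $c\le3s/2$. Add the pair $(0,2^J)$. There are at most $4^{J+1}$ pairs in all.

For $x\in[-2^J,2^J]^2$, the least $j$ with $x\in[-2^j,2^j]^2$ gives the bound $6\cdot2^{-J}(1+|x|^2)$. For all other $x$, the added pair gives the bound $2^{-J}|x|^2$. Finally $2^{-J}<4k^{-1/2}$. ∎

**LEMMA 5.** *Let $F$ have a density on the plane, and let $l=l_n\to\infty$ with $l/n\to0$. With probability one, the following hold for all $K\ge1$, all $M>0$ and all squares $Q$.*

*(i) $F_n(E)-F(E)\to0$, uniformly over unions $E$ of at most $Kl$ closed convex sets of diameter at most $K/\sqrt l$.*

*(ii) $\int_Q\min(\sqrt l\,C_S,M)\,d(F_n-F)\to0$, uniformly over systems of at most $2l$ pairs.*

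**PROOF.** Fix a positive integer $q$. Let $W_n=\sum|F_n(R)-F(R)|$, where $R$ runs over the squares of a grid of mesh $1/(q\sqrt l)$. By Schwarz's inequality, the squares meeting a fixed disc contribute $O(\sqrt{l/n})$ to $EW_n$. The others contribute at most twice the probability outside that disc. Hence $EW_n\to0$.

Changing one observation changes $W_n$ by at most $2/n$. The bounded differences inequality [12] therefore gives
$$\Pr\{W_n>EW_n+t\}\le e^{-nt^2/2}.$$
So with probability one, $W_n\to0$ for every $q$.

For $E$ as in (i), the grid squares that meet the boundaries of its convex constituents have total area $O(K^2/q)$. The quantity $|F_n(E)-F(E)|$ is at most $W_n$ plus the $F$-measure of these squares. Since $F$ has a density, letting $q\to\infty$ proves (i).

For (ii), write the integrand as $M-\int_0^M1\{\sqrt l\,C_S\le t\}\,dt$. For a suitable $K$, both $Q$ and the sets $Q\cap\{\sqrt l\,C_S\le t\}$ are of the type in (i). ∎

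The last lemma is univariate. For a set $A$, write $w_A,\mu_A,\sigma_A$ for its mass, mean and standard deviation, and put $V_A=w_A\sigma_A^2$. For disjoint sets,

$$V_{A\cup B}=V_A+V_B+\frac{w_Aw_B}{w_A+w_B}(\mu_A-\mu_B)^2. \tag{2.9}$$

**LEMMA 6.** *Let a density $f$ be positive and non-increasing on a bounded interval $J$. Let $J$ be cut into a left part $A$ and a right part $B$, both of positive mass. Then $J$ can be cut into a left part $A'$ and a right part $B'$, both of positive mass, such that*

$$w_{A'}\ge w_B,\qquad \sigma_{A'}\le\sigma_B,\qquad V_{A'}+V_{B'}\le V_A+V_B. \tag{2.10}$$

**PROOF.** For a subinterval $E$, let $x_E(u)$, $0<u<1$, be its conditional quantile function. The derivative $q_E=w_E/f(x_E)$ is non-decreasing. Let $d_E^-$ and $d_E^+$ be the distances from $\mu_E$ to the left and right ends of $E$. With $K(u,v)=\min(u,v)-uv\ge0$, we have
$$d_E^-=\int_0^1(1-u)q_E\,du,\qquad d_E^+=\int_0^1uq_E\,du,\qquad \sigma_E^2=\iint K(u,v)q_E(u)q_E(v)\,du\,dv .$$

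Translate $E$ to $[0,h]$. By Khinchine's representation, its conditional law is that of $UY$, where $U$ is uniform on $[0,1]$ and $Y\in[0,h]$ is independent of $U$. Thus
$$3\sigma_E^2=E(Y^2)-3(d_E^-)^2,\qquad 4(d_E^-)^2\le E(Y^2)\le2hd_E^-.$$
Since $2hd-3d^2\le(h-d)^2$ for every $d$, it follows that

$$d_E^-\le\sqrt3\,\sigma_E\le d_E^+. \tag{2.11}$$

*Case 1: $w_A\le w_B$.* Cut $J$ so that $w_{A'}=w_B$. Then $q_{A'}\le q_B$, whence $\sigma_{A'}\le\sigma_B$. Cutting $J$ at its $\alpha$-quantile reduces the sum of squares by
$$\frac{w_J}{\alpha(1-\alpha)}\Big\{\int_0^1K(\alpha,u)q_J(u)\,du\Big\}^2 .$$
The old cut has $\alpha\le1/2$, and the new cut is at $1-\alpha$. The new integral exceeds the old by
$$\int_0^{1/2}\{\min(\alpha,u)-2\alpha u\}\{q_J(1-u)-q_J(u)\}\,du\ge0 .$$
This proves (2.10).

*Case 2: $w_A>w_B$ and $d_A^+\le d_B^-$.* Keep the old cut and use (2.11).

*Case 3: $d_A^+>d_B^-$.* Put $z=d_B^-$. By continuity, some proper initial part $A'$ of $A$ has $d_{A'}^+=z$. Put $M=A\setminus A'$ and $B'=M\cup B$. By (2.11), $\sigma_{A'}\le\sigma_B$.

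The numbers $2z/w_{A'}$ and $2z/w_B$ are weighted averages of $1/f$ over $A'$ and $B$ respectively. Hence
$$2z/w_{A'}\le1/f\le2z/w_B\quad\text{on }M .$$
In particular $w_{A'}\ge w_B$. The function $p=2z+q_M$ lies between $p_0=2zw_A/w_{A'}$ and $p_1=2zw_{B'}/w_B$, and
$$\mu_M-\mu_{A'}=\int_0^1(1-u)p\,du,\qquad \mu_B-\mu_M=\int_0^1up\,du .$$
Put $\chi=\sqrt{p_1/p_0}$. Separating the positive and negative parts of $u-\chi(1-u)$ gives
$$\int_0^1\{u-\chi(1-u)\}p\,du\le\frac{p_1-\chi^2p_0}{2(1+\chi)}=0 .$$
Thus $\mu_B-\mu_M\le\chi(\mu_M-\mu_{A'})$, which is equivalent to
$$\frac{w_Mw_B}{w_{B'}}(\mu_B-\mu_M)^2\le\frac{w_Mw_{A'}}{w_A}(\mu_M-\mu_{A'})^2 .$$
By (2.9), this is the last inequality of (2.10). ∎

## 3. Main theorems

We begin with an inequality valid for every number of strata.

**THEOREM 1.** *Let $F$ be uniform on a convex polygon $D$ with at most six sides. Every stratification into $l$ strata satisfies*

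$$\sum_iw_i\sigma_i\ \ge\ \prod_i\sigma_i^{w_i}\ \ge\ \Big(\frac{5|D|}{18\sqrt3\,l}\Big)^{1/2}. \tag{3.1}$$

*The right side is the standard deviation of a regular hexagon of area $|D|/l$.*

**PROOF.** Rescale so that $|D|=al$. Apply Lemma 2 to the non-empty strata, with $y_i=\mu_i$ and $s_i=\sigma_i^2$. Then
$$|D|\sum_iw_i(1+\log\sigma_i^2)=\sum_i\int_DL_i\phi_i\,dx\ge\int_DL\,dx\ge2|D|-al=|D| .$$
This proves the second inequality. The first is the inequality of the arithmetic and geometric means. ∎

In Theorems 2–4, $F$ is a distribution on the plane with density $f$ and finite second moment. Put
$$Z=\int f^{2/3}dx,\qquad \Gamma=(Z^3/a)^{1/2}.$$
Since $(1+|x|^2)^{-2}$ is integrable, Hölder's inequality shows that $Z<\infty$. Let $\lambda$ be the distribution with density $f^{2/3}/Z$. We let $l=l_n\to\infty$ and treat two settings together.

- **(A)** $P_n=F$, with no condition on the growth of $l$.
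- **(B)** $P_n=F_n$ and $l/n\to0$. Conclusions in this setting hold with probability one.

**THEOREM 2.** *Let $F$ be a bivariate distribution with a density and finite second moment. In both settings (A) and (B),*

$$\sqrt l\,G_l(P_n)\to\Gamma. \tag{3.2}$$

**PROOF.** Lemma 5 holds trivially with $F$ in place of $F_n$, so we may use it in both settings. Fix a small rational $\varepsilon>0$. Constants in $O(\cdot)$ depend only on $F$.

For a square $Q$, write $f_Q=F(Q)/|Q|$. By Lebesgue's differentiation theorem and Vitali's covering theorem, there are finitely many disjoint closed squares $Q$ with $f_Q>0$ and with union $\Omega$, such that

$$\int_Q|f-f_Q|\,dx\le\varepsilon F(Q),\qquad \int_{\Omega^c}\{(1+|x|^2)f+f^{2/3}\}\,dx\le\varepsilon. \tag{3.3}$$

Let $\lambda'$ have density $f_Q^{2/3}/Z$ on each $Q$ and density zero elsewhere. Put $p_Q=\lambda'(Q)$. Since $|t^{2/3}-1|\le|t-1|$ for $t\ge0$, the total variation of $\lambda-\lambda'$ is $O(\varepsilon)$. In particular $\sum p_Q=1+O(\varepsilon)$. With $\theta_Q=(Z/a)^{1/2}f_Q^{-1/3}$, we have

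$$\theta_QF(Q)=\Gamma p_Q,\qquad |Q|/(a\theta_Q^2)=p_Q,\qquad a\theta_Q^3f_Q=\Gamma. \tag{3.4}$$

*Lower bound.* Let $S$ have at most $l$ pairs, and put $\tau_Q=\theta_Q/\sqrt l$. Let $k_Q$ and $d_Q$ be the count and the defect in (2.6) for $(S,Q,\tau_Q)$. Lemma 5, (3.3) and (3.4) give, uniformly in $S$,
$$\begin{aligned}\sqrt l\int_QC_S\,dP_n&\ge\sqrt l\,f_Q\int_Q\min(C_S,2\tau_Q)\,dx-2\varepsilon\Gamma p_Q-o(1)\\&=\Gamma\Big\{\Big(\frac32+d_Q-2\varepsilon\Big)p_Q-\frac{k_Q}{2l}\Big\}-o(1).\end{aligned}$$
The squares are at positive distances from one another, so $\sum k_Q\le l$ for large $n$. Summing over $Q$ yields

$$\sqrt l\int C_S\,dP_n\ge\Gamma+\Gamma\sum_Qp_Qd_Q-O(\varepsilon)-o(1). \tag{3.5}$$

Since $d_Q\ge0$, (1.3) gives $\liminf\sqrt l\,G_l(P_n)\ge\Gamma$.

*Upper bound.* Put $l'=(1-K\varepsilon)l$. Cover each $Q$ by the cells meeting it in a honeycomb of copies of $\tau H$, where $\tau=\theta_Q/\sqrt{l'}$. This takes $l'p_Q+o(l)$ cells. For each cell take the pair consisting of its centre and $\tau$. Add the system $\Sigma_{\lceil\varepsilon l\rceil}$ of Lemma 4. If $K$ is a sufficiently large constant depending on $F$, the resulting system $S$ eventually has at most $l$ pairs.

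On its own hexagon, each function $c_i$ has mean $\tau$ and maximum $1.7\tau$. Lemma 5, (3.3) and (3.4) therefore give
$$\sqrt l\int_\Omega C_S\,dP_n\le\Gamma+O(\varepsilon)+o(1).$$
By Lemma 4 and (3.3), together with the strong law in setting (B),
$$\sqrt l\int_{\Omega^c}C_S\,dP_n\le24\varepsilon^{-1/2}\int_{\Omega^c}(1+|x|^2)\,dP_n\le24\sqrt\varepsilon+o(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎

The next theorem describes the strata. It applies in particular to exactly optimum stratifications. Relation (3.7) is the bivariate counterpart of the cumulative $\sqrt f$ rule.

**THEOREM 3.** *Under the assumptions of Theorem 2, let $\phi=\phi^{(n)}$ be any stratifications into $l$ strata with $G(\phi,P_n)/G_l(P_n)\to1$. Then there are sets $I=I_n$ of $l-o(l)$ indices, and disjoint regular hexagons $H_i$ centred at $\mu_i$ for $i\in I$, such that*

$$\sum_{i\in I}\int_{H_i}\phi_i\,dP_n\to1, \tag{3.6}$$

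$$\sum_{i\in I}\Big|\int_{H_i}f^{2/3}dx-\frac Zl\Big|\to0. \tag{3.7}$$

*Moreover, the Neyman allocation approaches equal allocation:*

$$\sum_{i=1}^l\Big|\frac{w_i\sigma_i}{G(\phi,P_n)}-\frac1l\Big|\to0. \tag{3.8}$$

**PROOF.** Fix a small $\eta>0$ and take $\delta$ from Lemma 3. Then choose $\varepsilon$ sufficiently small in terms of $\eta$, $\delta$ and $F$. Use the preceding notation, with $S$ the system of pairs $(\mu_i,\sigma_i)$. By (1.2), (3.2) and (3.5),

$$\Gamma\sum_Qp_Qd_Q+\sqrt l\sum_j\int(c_j-C_S)\phi_j\,dP_n\le O(\varepsilon)+o(1). \tag{3.9}$$

The squares with $d_Q>\delta$ therefore have total weight $\sum p_Q\le O(\varepsilon/\delta)+o(1)$. Apply Lemma 3 to all the other squares, and let $I$ be the set of indices obtained. By (3.4), for large $n$,
$$\#I\ge(1-2\eta)l,\qquad \lambda'(H_i)=(1-\eta)^2/l .$$
Consequently

$$\sum_{i\in I}|\lambda(H_i)-1/l|\le3\eta,\qquad \lambda\Big(\bigcup H_i\Big)\ge1-5\eta. \tag{3.10}$$

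Write $\theta_i=\theta_Q$ when $H_i\subset Q$. From (2.8) and (3.9),

$$\sum_{i\in I}\theta_i\int_{H_i}(1-\phi_i)\,dP_n\le O(\varepsilon/\delta)+o(1). \tag{3.11}$$

The amount by which the sum in (3.6) falls short of 1 has three sources.

1. The mass outside the hexagons. Since $F$ is absolutely continuous with respect to $\lambda$, (3.10) and Lemma 5 show that its upper limit tends to zero with $\eta$.
2. The hexagons in squares with $\theta_Q<\eta$. These squares have $f_Q>(Z/a)^{3/2}\eta^{-3}$, and so have total area $O(\eta^3)$. Their limiting mass also tends to zero with $\eta$.
3. The remaining hexagons. By (3.11), their loss is at most $O(\varepsilon/(\delta\eta))+o(1)$, which is eventually below $\eta$.

To prove (3.8), apply Lemma 5(i) separately to the hexagons on which $P_n-F$ is positive and to those on which it is negative. This gives $\sum_I\theta_i|P_n(H_i)-F(H_i)|\to0$. By (3.3) and (3.4),
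$$\sum_{i\in I}\big|\theta_iF(H_i)-(1-\eta)^2\Gamma/l\big|=O(\varepsilon).$$
By (2.8), $\sqrt l\,w_i\sigma_i\ge(1-\eta)\theta_i\int_{H_i}\phi_i\,dP_n$. Combining these facts with (3.11), we obtain
$$\sum_{i\in I}\big\{(1-\eta)^3\Gamma/l-\sqrt l\,w_i\sigma_i\big\}_+\le O(\varepsilon+\varepsilon/\delta)+o(1).$$
The sum in (3.8) equals $2\sum_i\{1/l-w_i\sigma_i/G(\phi,P_n)\}_+$. Since $\sqrt l\,G(\phi,P_n)\to\Gamma$, its upper limit is $O(\eta)$.

Letting $\eta=\eta_n\to0$ sufficiently slowly proves all the assertions. ∎

A stratification optimum for $F_n$ is determined only at the sample points. The next theorem gives a rule for extending it to the population, and shows that the condition $l/n\to0$ in Theorem 2 cannot be weakened.

**THEOREM 4.** *Let $F$ be a bivariate distribution with a density and finite second moment, and let $l=l_n\to\infty$.*

*(i) Suppose $l/n\to0$, and fix $\varepsilon\in(0,1)$. Let $S_n$ consist of the pairs $(\mu_i,\sigma_i)$ of an optimum stratification of $F_n$ into $l$ strata, together with $\Sigma_{\lceil\varepsilon l\rceil}$. Let $\psi_n$ assign each point to a pair minimizing $c_i$. Then, with probability one,*
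$$\limsup_{n\to\infty}\ G(\psi_n,F)^2/G_{l+\lceil\varepsilon l\rceil}(F)^2\le1+\varepsilon .$$

*(ii) If $l/n$ does not tend to zero, then $G_l(F_n)/G_l(F)$ does not tend to 1, even in probability.*

**PROOF.** (i) The function $\sqrt l\,C_{S_n}$ is bounded by $24\varepsilon^{-1/2}(1+|x|^2)$. Its $F$-integral outside a large square is therefore uniformly small. Inside the square, Lemma 5(ii) allows us to replace $F$ by $F_n$. Hence
$$\limsup\sqrt l\,G(\psi_n,F)\le\limsup\sqrt l\int C_{S_n}dF_n\le\lim\sqrt l\,G_l(F_n)=\Gamma .$$
The assertion follows from Theorem 2.

(ii) Pass to a subsequence on which $l/n\ge\beta>0$. By (1.3), there are partitions $\phi$ with $G(\phi,F)/G_l(F)\to1$. Let $h_i=w_i\sigma_i$ be computed under $F$, and let $\hat h_i$ be the same quantity under $F_n$.

By (1.1), $E\hat h_i^2\le h_i^2$. Also $\hat h_i=0$ when the stratum contains no observation. Schwarz's inequality gives
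$$E\hat h_i\le h_i\{1-(1-w_i)^n\}^{1/2}.$$
At least half of the strata have $w_i\le2/l$. By (3.8), these carry asymptotically at least half of $\sum h_i$. Since $G_l(F_n)\le\sum\hat h_i$,
$$\limsup\frac{E\,G_l(F_n)}{G_l(F)}\le\frac12+\frac12\big(1-e^{-2/\beta}\big)^{1/2}<1 .$$
By Fatou's lemma, this excludes convergence to 1 in probability. ∎

We finally turn to the line, where an exact statement holds for each $l$. An optimum stratification exists [2], because the set of stratifications is weak-* compact and the moments of orders 0, 1 and 2 are continuous on it.

**THEOREM 5.** *Let $F$ be a univariate distribution with finite variance, whose density $f$ is positive on an interval and zero outside it. Up to null sets, every optimum stratification under Neyman allocation is a partition into finite unions of intervals. Any stratum on whose convex hull $f$ is monotone is a single interval.*

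*In particular, if $f$ is monotone on its support, every optimum stratification into $l$ strata consists of $l$ intervals.*

**PROOF.** Splitting a stratum at its mean strictly reduces its sum of squares. By Schwarz's inequality it therefore strictly reduces $G$. Thus an optimum stratification has no empty stratum. Its pairs $(\mu_i,\sigma_i)$ are distinct, since merging two strata with the same pair would leave $G$ unchanged and create an empty stratum.

By (1.2) and (1.3), $\phi_i=0$ almost everywhere on $\{c_i>C_S\}$. Distinct parabolas meet in at most two points. So, apart from finitely many points, the support is cut into finitely many intervals, each belonging to one stratum. Call the maximal such intervals *pieces*.

Suppose that a piece of stratum $j$ lies between two pieces of stratum $i$. Then $c_j-c_i$ takes the signs $+,-,+$ in that order, and so is a strictly convex quadratic. It follows that $\sigma_j<\sigma_i$, and that the whole of stratum $j$ lies between those two pieces.

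Now suppose that $f$ is monotone on the convex hull of a disconnected stratum. By reflection, we may assume that $f$ is non-increasing there. Among the disconnected strata contained in that hull, choose one, $E$, with the least standard deviation. Let $A$ be its leftmost piece, let $B$ be the next piece of the partition, and put $T=E\setminus A$. By the preceding paragraph and the choice of $E$, the piece $B$ is a whole stratum and $\sigma_B<\sigma_E$. The set $T$ lies to the right of $B$. The interval $A\cup B$ is bounded, since $f$ is positive, non-increasing and integrable on it.

Apply Lemma 6 to $A\cup B$, and replace the strata $B$ and $E$ by $A'$ and $E'=B'\cup T$. We have $w_{B'}\le w_A$ and $\mu_A<\mu_{B'}<\mu_T$. By (2.9), $V_{E'}-V_{B'}<V_E-V_A$. Together with (2.10), this gives
$$V_{E'}-V_E<-(V_{A'}-V_B).$$
Put $v=w_{A'}-w_B\ge0$. Then $w_{E'}=w_E-v$, and $V_{A'}-V_B\le v\sigma_B^2$ by (2.10).

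Use $2w\sigma\le V/s+ws$, with $s=\sigma_B$ for $A'$ and $s=\sigma_E$ for $E'$. Twice the change in $G$ is at most
$$\frac{V_{A'}-V_B}{\sigma_B}+\frac{V_{E'}-V_E}{\sigma_E}-v(\sigma_E-\sigma_B).$$
This is strictly less than
$$v\sigma_B^2\Big(\frac1{\sigma_B}-\frac1{\sigma_E}\Big)-v(\sigma_E-\sigma_B)=-\frac{v(\sigma_E-\sigma_B)^2}{\sigma_E}\le0,$$
which contradicts optimality. ∎

**COROLLARY.** *Let $F$ have finite variance and a density that is monotone on its supporting interval. Fix $l$, and let $J_n$ be a best partition into $l$ intervals for $F_n$. Then $G(J_n,F)\to G_l(F)$ almost surely, where $G_l(F)$ is the minimum over all stratifications.*

**PROOF.** Formula (3.11) of [1] states that $G(J,F_n)-G(J,F)\to0$ almost surely, uniformly over partitions $J$ into $l$ intervals. By Theorem 5, one such partition attains $G_l(F)$. ∎

*Remark.* The corollary and the last assertion of Theorem 5 cover the exponential and half-normal distributions, the Pareto distributions with finite variance, and the gamma and Weibull distributions with shape parameter at most 1.

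## 4. Conclusion

For every bivariate density with finite second moment, we have found the exact asymptotic minimum under Neyman allocation and the limiting hexagonal shape of almost all strata. The empiric optimum has the same behaviour when $l\to\infty$ and $l/n\to0$. For monotone univariate densities with finite variance, nothing is lost by using intervals.

Three questions are left open.

1) What are the constant and the limiting shape in three or more dimensions?

2) For which bivariate distributions can the additional pairs in Theorem 4(i) be omitted?

3) Are all optimum strata intervals for the normal and lognormal distributions? Theorem 5 settles this only for strata lying on one side of the mode.
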